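\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\risk}{risk}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Tight Lower Bound on the Weighted Sum of MMSEs\\ for Isotropic Sensor Networks of Dimension-Free Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least weighted sum of minimum mean-squared errors over a Kullback--Leibler ball around a Gaussian distribution is determined, up to an arbitrarily small error per coordinate, for a class of high-dimensional, non-degraded networks of Gaussian sensors. The reference covariance and the finitely many noise spectra are arbitrary within fixed positive bounds, and the radius is proportional to the dimension. The orientations of the sensors must satisfy an isotropy condition of quantum-expander type. A random construction meets this condition with a number of sensors that depends on the accuracy but not on the dimension. The minimum is given by an optimization over nested covariance matrices and is approached by tree codes. The proof rests on a second result. For such orientations, and simultaneously for all inputs of bounded power, the mutual information at most sensors is approximated by a scalar variational formula that involves the input only through its behavior in white noise. For one noise spectrum and a white reference the bound is explicit, and it shows that the previously proposed Gaussian lower bound can fail.
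\end{abstract}

\section{Introduction}

The minimum mean-squared error (MMSE) of a non-Gaussian signal can rarely be computed in high dimension, so one looks for bounds that use a simple summary of the prior. In \cite{Fauss2018}, this summary is the Kullback--Leibler (KL) divergence from a Gaussian reference. Fau{\ss} \emph{et al.} \cite{Fauss2019} posed the corresponding problem for a sensor network: find the extreme values, over a KL ball, of a weighted sum of the MMSEs of sensors with different noise covariances. They showed by a saddle point argument that a Gaussian prior attains the maximum, and stated the same for the minimum. The minimum, however, is a joint minimization over the prior and the estimators, for which that argument gives only stationarity. When the ball constrains the joint law of the input and one output, log-concavity closes this gap \cite{Fauss2020}. When it constrains the input alone, the Gaussian value need not be a lower bound, as Section~\ref{sec:application} shows.

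For sensors that are ordered by quality, the single-crossing property of the MMSE \cite{Guo2011,Bustin2013b,Reeves2018} and the MMSE of superposition codes \cite{Bustin2013a} are natural tools. Sensors whose noise covariances point in different directions have no such order. One may instead hope to use the theory of randomly rotated channels. For a fixed prior and a Haar-distributed orientation, a formula for the mutual information was predicted in \cite{Takeda2006,Tulino2013,Reeves2017}. For i.i.d.\ priors it was proved for certain products of random matrices in \cite{Barbier2018}, and for spectra of small range in \cite{Li2022}. A statement about a fixed prior does not suffice here, because the minimizing prior is chosen \emph{after} the sensors. It may be a code with exponentially many words, each placed with these sensors in mind.

This paper shows that a \emph{bounded} number of suitably spread orientations removes this advantage. Theorem~\ref{thm:info} gives one formula for the mutual information that holds on a fixed finite family of orientations, for all priors of bounded power and all bounded precision spectra at once. The size of the family does not depend on the dimension. We know of no earlier result with this order of quantifiers. Theorem~\ref{thm:main} then solves the minimization problem of \cite{Fauss2019} in high dimension for networks built from such families, with arbitrary weights on the sensor types and with noise and reference spectra in a fixed compact subset of $(0,\infty)$.

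Several ideas are borrowed. The orientations come from a quantum expander \cite{Hastings2007}, and the expansion estimate uses a moment argument of Pisier \cite{Pisier2014}. Deriving a resolvent equation from infinitesimal rotations is classical in random matrix theory \cite{Pastur2000}. Integrating such an equation with the help of concavity is in the spirit of adaptive interpolation \cite{Barbier2019} and of the Hamilton--Jacobi method \cite{Chen2022}. The new step replaces rotational invariance by the divergence theorem on a sphere of bounded dimension. The expander inequality holds for \emph{all} matrices, so it can be applied to the posterior covariance of a prior that depends on the sensors.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:result} contains the results and their proofs. Section~\ref{sec:application} evaluates the bound for a network of identical sensors, and Section~\ref{sec:conclusion} concludes.

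\section{Problem Formulation}
\label{sec:problem}

For a $K\times K$ matrix $A$, write $\av{A}=K^{-1}\tr A$ and $\|A\|_2=\av{A^\T A}^{1/2}$, and let $\|A\|$ be the operator norm. Logarithms are natural, and $W_1$ is the Wasserstein distance of order one.

A signal $X\sim P$ in $\mathbb{R}^K$ is observed by sensors of $J$ types, each present in $N$ orientations. Sensor $(j,n)$ sees $Y_{j,n}$, which is $X$ plus independent centered Gaussian noise with covariance $S_{j,n}^{-1}$, where
\begin{equation*}
S_{j,n}=U_{j,n}T_jU_{j,n}^\T .
\end{equation*}
Here $U_{j,n}$ is orthogonal and $T_j$ is diagonal with positive nondecreasing entries. Two sensors of the same type are never ordered unless their covariances coincide. Let $\mmse_{j,n}(P)=K^{-1}E\|X-E[X|Y_{j,n}]\|^2$. Given weights $\lambda_j\ge0$ that sum to one and a reference $P_0=\cN(\mu_0,\Sigma_0)$, the problem is to find
\begin{equation}
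\label{eq:problem}
L(\varepsilon)=\inf\Bigl\{\sum_{j=1}^J\frac{\lambda_j}{N}\sum_{n=1}^N\mmse_{j,n}(P)\;:\;\KL(P\|P_0)\le K\varepsilon\Bigr\}.
\end{equation}

The orientations of each type are subject to the following condition. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$.

\begin{definition}
\label{def:iso}
Let $0<\eta\le\frac12$. Orthogonal matrices $U_1,\dots,U_N$ form an \emph{$\eta$-isotropic family} if there are symmetric matrices $G_1,\dots,G_d$ and unit vectors $z_1,\dots,z_N\in\mathbb{R}^d$, with $d,K\ge1/\eta$, such that the following hold for $G(z)=\sum_az_aG_a$. The columns of $U_n$ are eigenvectors of $G(z_n)$ in order of nondecreasing eigenvalue, and:
\begin{enumerate}
\item[(i)] for every unit vector $z$, $\|G(z)\|\le3$ and the spectral law of $G(z)$ is within $\eta$ of $\mu_{\rm sc}$ in $W_1$;
\item[(ii)] $\bigl|d^{-1}\sum_a\av{G_aAG_aB}-\av{A}\av{B}\bigr|\le\eta\|A\|_2\|B\|_2$ for all real matrices $A,B$;
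\item[(iii)] the empirical law of the $N$ unit vectors is within $\eta$ of the uniform law on the sphere in $W_1$.
\end{enumerate}
\end{definition}

One may think of $z_n$ as the location of a sensor and of $G(z)$ as a field that sets the principal axes of the noise there.

The bound is expressed through Gaussian quantities. For $Q,S\succeq0$, let
\begin{equation*}
\Gamma_Q(S)=\frac1{2K}\log\det(I+QS).
\end{equation*}
A \emph{design} consists of an ordering of the types, which are then relabeled $1,\dots,J$, and of matrices $Q_0\succeq Q_1\succeq\dots\succeq Q_J\succ0$. For $0\le k<j\le J$, put
\begin{equation}
\label{eq:rates}
g_{kj}=\frac1N\sum_n\bigl[\Gamma_{Q_k}(S_{j,n})-\Gamma_{Q_j}(S_{j,n})\bigr],\qquad r_0=0,\qquad r_j=\min_{k<j}\,(r_k+g_{kj}).
\end{equation}
The cost and the risk of the design are
\begin{align}
\cost&=\tfrac12\Bigl(\av{\Sigma_0^{-1}Q_0}-1-\tfrac1K\log\det(\Sigma_0^{-1}Q_J)\Bigr)-r_J,\label{eq:cost}\\
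\risk&=\sum_j\frac{\lambda_j}{N}\sum_n\bigl\langle(Q_j^{-1}+S_{j,n})^{-1}\bigr\rangle.\label{eq:risk}
\end{align}
Finally, $B(\varepsilon)$ is the infimum of $E[\risk]$ over random designs that take finitely many values and satisfy $E[\cost]\le\varepsilon$.

\section{Main Results}
\label{sec:result}

\begin{theorem}
\label{thm:main}
For all $J$, $b\ge1$ and $\delta>0$ there is an $\eta>0$ with the following property. Suppose that $\varepsilon$ and the eigenvalues of $\Sigma_0,T_1,\dots,T_J$ lie in $[1/b,b]$, and that $(U_{j,n})_{n\le N}$ is $\eta$-isotropic for each $j$. Then
\begin{equation*}
|L(\varepsilon)-B(\varepsilon)|\le\delta .
\end{equation*}
If $\Sigma_0$ is a multiple of $I$, this remains true when all $Q_j$ in the definition of $B$ are restricted to multiples of $I$.
\end{theorem}

Designs with $Q_0=\dots=Q_J$ are the Gaussian priors of \cite{Fauss2019}. A general design describes a tree code \cite{Cover1972} of rate $r_J$. Sensors of type $j$ decode its first $j$ layers and are left with a residual of covariance $Q_j$.

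For the second result, consider the channel $Y=S^{1/2}X+Z$ with precision $S\succeq0$ and $Z\sim\cN(0,I)$. Put
\begin{equation*}
i_P(x,S)=K^{-1}\KL(P_{Y|X=x}\|P_Y),\qquad I_P(S)=E\,i_P(X,S)=K^{-1}I(X;Y).
\end{equation*}
A scalar argument $t$ stands for the white precision $tI$. For a law $\rho$ on $[0,1]$ and a function $u$ on $[0,1]$, define
\begin{equation}
\label{eq:H}
\Psi_\rho(t)=\sup_{w\ge0}\frac12\int\log\frac{1+ws}{1+wt}\,\rho(ds),\qquad
\cH_\rho[u]=\inf_{0\le t\le1}\{u(t)+\Psi_\rho(t)\}.
\end{equation}
We write $\cH_T$ when $\rho$ is the spectral law of $T$.

\begin{theorem}
\label{thm:info}
For all $b,\delta>0$ there is an $\eta>0$ such that every $\eta$-isotropic family satisfies
\begin{equation}
\label{eq:info}
\frac1N\sum_{n=1}^N\Bigl|I_P(U_nTU_n^\T)-E\,\cH_T[i_P(X,\cdot)]\Bigr|\le\delta
\end{equation}
for all priors $P$ with $E\|X\|^2\le bK$ and all diagonal $T$ with nondecreasing entries in $[0,1]$.
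\end{theorem}

\begin{proposition}
\label{prop:exist}
For every $\eta\in(0,\frac12]$ there are $d$, $N$ and $K_0$ such that the following holds for all $K\ge K_0$. Draw $G_1,\dots,G_d$ from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/K$, and draw $N$ uniform unit vectors in $\mathbb{R}^d$, all independently. The resulting family is $\eta$-isotropic with probability at least $1-\eta$.
\end{proposition}

Thus both theorems apply with $N$ independent of $K$. The restriction $T\preceq I$ is only a choice of scale. A single orientation cannot satisfy \eqref{eq:info} for small $\delta$. Indeed, if $T$ is a projection of rank $K/2$, a standard Gaussian prior on the kernel of $U_1TU_1^\T$ conveys no information, while the formula gives a positive constant. Isotropy is preserved by a common rotation, so averaging \eqref{eq:info} also gives the formula for a Haar orientation.

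Throughout the proofs, $o(1)$ denotes a quantity that vanishes as $\eta\to0$, uniformly over families, priors and spectra, with all other named constants fixed. Note that $\eta\to0$ forces $d,K\to\infty$.

\subsection{Proof of Proposition~\ref{prop:exist}}

We use the standard facts that a GOE matrix $G$ has limiting spectral law $\mu_{\rm sc}$, and that $\|G\|$ tends to $2$ with Gaussian concentration at scale $K^{-1/2}$ \cite{AGZ}.

The map $A\mapsto GAG$ is the operator $G\otimes G$, and $E[GAG]=\av{A}I+A^\T/K$. Let $G_a'$ be independent copies of the $G_a$. Symmetrization, followed by a rotation of each pair $(G_a,G_a')$ by $45^\circ$, gives
\begin{equation*}
E\Bigl\|\sum_a\bigl(G_a\otimes G_a-E[G\otimes G]\bigr)\Bigr\|\le2E\|\Xi\|,\qquad \Xi=\sum_aG_a\otimes G_a'.
\end{equation*}
Each number $E\tr(G_{a_1}\cdots G_{a_{2p}})$ is nonnegative by Wick's formula and at most $E\tr G^{2p}$ by H\"older's inequality. Hence
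\begin{equation*}
E\tr \Xi^{2p}=\sum_{a_1,\dots,a_{2p}}\bigl(E\tr G_{a_1}\cdots G_{a_{2p}}\bigr)^2
\le E\tr G^{2p}\cdot E\tr\Bigl(\sum_aG_a\Bigr)^{2p}=d^p\bigl(E\tr G^{2p}\bigr)^2 .
\end{equation*}
For $p=\lceil\log K\rceil$ and large $K$ we have $(E\tr G^{2p})^{1/p}\le9e<25$. The best constant in (ii) therefore has mean at most $50/\sqrt d+1/K$. Choose $d\ge1/\eta$ so that, by Markov's inequality, (ii) fails with probability at most $\eta/3$ for large $K$.

With $d$ fixed, (iii) holds with probability at least $1-\eta/3$ for some $N$, by the law of large numbers. For each unit $z$, $G(z)$ is again a GOE matrix. Applying the standard facts on a fine finite net of the sphere, and using linearity in $z$, gives (i) with probability tending to one as $K\to\infty$. \hfill$\square$

\subsection{Preliminaries}

Call $P$ \emph{$b$-bounded} if $\|X\|^2\le bK$ almost surely. Let $C=\Cov(X|Y)$ and $M=E\,C$. For such $P$, for $S\succ0$ and symmetric $\Delta$, the derivatives with respect to $S$ are \cite{Payaro2009,Reeves2018}
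\begin{equation}
\label{eq:deriv}
dI_P[\Delta]=\tfrac12\av{M\Delta},\qquad dM[\Delta]=-E[C\Delta C].
\end{equation}
In particular, $I_P$ is concave. Also $\av C\le b$, and $M\preceq S^{-1}$ by comparison with the estimator $S^{-1/2}Y$.

Let $\iota(S)=K^{-1}\log(dP_{Y|X}/dP_Y)$ be the normalized information density, so that $E[\iota(S)|X]=i_P(X,S)$. As a function of $Z$, it is Lipschitz with constant $2(b\|S\|/K)^{1/2}$. The Gaussian Poincar\'e inequality gives
\begin{equation}
\label{eq:varZ}
\Var(\iota(S)\,|\,X)\le4b\|S\|/K .
\end{equation}
For $\Delta\succeq0$, realize the precision $S+\theta\Delta$ by observing $Y$ together with the process $\theta\Delta^{1/2}X+\beta_\theta$, where $\beta$ is an independent Brownian motion. Let $\hat X_\theta$ be the posterior mean and $e_\theta=K^{-1}\|\Delta^{1/2}(X-\hat X_\theta)\|^2$. Girsanov's theorem gives the pathwise identity \cite{Venkat2012}
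\begin{equation}
\label{eq:path}
\iota(S+h\Delta)-\iota(S)=\frac12\int_0^he_\theta\,d\theta+\frac1K\int_0^h(X-\hat X_\theta)^\T\Delta^{1/2}d\beta_\theta .
\end{equation}
Take expectations given $X=x$ and use $S'\preceq S+\|S-S'\|I$. For $\|x\|^2\le bK$ this yields
\begin{equation}
\label{eq:lip}
|i_P(x,S)-i_P(x,S')|\le2b\|S-S'\| .
\end{equation}

For any prior, $i_P(x,S)$ is nondecreasing in $S$ by data processing. If $u$ is a random nondecreasing function and $v$ a random $\ell$-Lipschitz function on $[0,1]$, comparison on a grid of mesh $1/k$ gives
\begin{equation}
\label{eq:grid}
E\sup_t|u(t)-v(t)|\le(k+1)\sup_tE|u(t)-v(t)|+\ell/k .
\end{equation}
The functional $\cH_\rho$ is $1$-Lipschitz for the supremum norm. Moreover, $\Psi_\rho$ is nonnegative and nonincreasing, with $\Psi_\rho(1)=0$.

\begin{lemma}
\label{lem:basic}
Let $E\|X\|^2\le bK$.
\begin{enumerate}
\item[(a)] $|I_P(S)-I_P(S')|\le\frac12\bigl(b\av{|S-S'|}\bigr)^{1/2}$.
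\item[(b)] Let $A$ be a function of $X$ with finitely many values, and let $P^a$ be the law of $X$ given $A=a$. Then $E|i_{P^A}(X,S)-i_P(X,S)|\le2H(A)/K$.
\item[(c)] If $u$ is $\ell$-Lipschitz, then $|\cH_\rho[u]-\cH_{\rho'}[u]|\le(1+\ell)\,W_1(\rho,\rho')^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\Delta=|S-S'|$. Precisions of conditionally independent observations add, so $I_P(S')\le I_P(S+\Delta)\le I_P(S)+I_P(\Delta)$. Let $x_k$ be the singular values of $\Delta^{1/2}\Cov(X)^{1/2}$. Then
\begin{equation*}
2KI_P(\Delta)\le\sum_k\log(1+x_k^2)\le\sum_kx_k\le(bK\tr\Delta)^{1/2}.
\end{equation*}

(b) Let $p_a=\Pr(A=a)$. Since $P\ge p_aP^a$, the variable $i_{P^A}(X,S)-K^{-1}\log p_A-i_P(X,S)$ is nonnegative. Its mean is at most $H(A)/K$, because $I(X;Y|A)\le I(X;Y)$. The triangle inequality gives the claim.

(c) Let $a=W_1(\rho,\rho')^{1/3}>0$. The expression maximized in \eqref{eq:H} has $w$-derivative at most $1/(2w^2t)$. For $t\ge a$, restricting to $w\le a^{-2}$ therefore loses at most $a/2$. On that range, replacing $\rho$ by $\rho'$ changes the expression by at most $a/2$. Hence $\Psi_\rho(\min\{t+a,1\})\le\Psi_{\rho'}(t)+a$, and the claim follows by symmetry.
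\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}

Fix $b$ and a polynomial $\varphi$ with $0\le\varphi\le1$ on $[-3,3]$. Let $\rho$ be the image of $\mu_{\rm sc}$ under $\varphi$. Let $z$ be uniform on the unit sphere, independent of the signal and noise, and known to the observer. Write $G=G(z)$. For $(\tau,r)\in[0,2]^2$ and a $b$-bounded prior $P$, put
\begin{equation*}
S=\tau\varphi(G)+rI,\qquad F_P(\tau,r)=E\,I_P(S),\qquad \pi(P)=\sup_{\tau,r}E\,|i_P(X,S)-F_P(\tau,r)| .
\end{equation*}
The function $F_P$ is concave, and $2b$-Lipschitz in each variable. By (i) and \eqref{eq:lip}, $i_P(x,S)$ is Lipschitz in $z$ with a constant that depends only on $b$ and $\varphi$. The Poincar\'e inequality on the sphere gives
\begin{equation}
\label{eq:sphere}
\Var_z\,i_P(x,S)=O(1/d).
\end{equation}

The first lemma splits any prior into pieces on which the information is nearly constant.

\begin{lemma}
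\label{lem:split}
For every $b$-bounded $P$ there is a function $A$ of $X$, with at most $K$ values, such that $E\,\pi(P^A)=o(1)$.
\end{lemma}

\begin{proof}
The functions $f_x(\tau,r)=E_z\,i_P(x,S)$ vanish at the origin and are uniformly Lipschitz, so they lie in a fixed compact subset of the continuous functions on $[0,2]^2$. Partition this set into at most $K$ Borel cells of diameter $o(1)$, and let $A$ be the cell containing $f_X$. Fix $(\tau,r)$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:sphere}, $i_{P^A}(X,S)$ is within $o(1)$ in $L^1$ of a function of $A$. It is therefore within $o(1)$ of its conditional mean $F_{P^A}(\tau,r)$. A finite grid and \eqref{eq:lip} take care of the supremum over $(\tau,r)$.
\end{proof}

We compare $F_P$ with its counterpart for the prior $\cN(0,wI)$,
\begin{equation*}
\gamma_w(\tau,r)=\frac12\int\log\bigl(1+w(\tau s+r)\bigr)\rho(ds),\qquad
\nabla\gamma_w=\frac12\int\frac{(s,\,1)}{1/w+\tau s+r}\,\rho(ds).
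\end{equation*}
For $r>0$, the gradient extends continuously to $w\in[0,\infty]$.

\begin{lemma}
\label{lem:gradient}
Take a sequence of $\eta$-isotropic families and $b$-bounded priors along which $\eta\to0$, $\pi(P)\to0$ and $F_P\to F$ uniformly. At every point of $(0,2)^2$ where $F$ is differentiable, $\nabla F=\nabla\gamma_w$ for some $w\in[0,\infty]$.
\end{lemma}

\begin{proof}
Fix such a point $(\tau,r)$. By \eqref{eq:deriv}, $\partial_rE\av{C}=-E\|C\|_2^2$. Hence there is an $r'\in[r,r+\sqrt\eta]$ at which
\begin{equation}
\label{eq:C2}
E\|C\|_2^2\le b/\sqrt\eta .
\end{equation}
We evaluate everything at $(\tau,r')$. By concavity, $\nabla F_P(\tau,r')\to\nabla F(\tau,r)$ \cite[Thm.~24.5]{Rockafellar}.

\emph{Step 1: $\av C$ and $\av{SC}$ concentrate.}
Let $\Delta$ be $I$ or $\varphi(G)$, and fix a small $h>0$. By \eqref{eq:varZ} and $\pi(P)\to0$, the left side of \eqref{eq:path} converges to a constant in $L^1$. The last term of \eqref{eq:path} has variance at most $4bh/K$. So $h^{-1}\int_0^he_\theta\,d\theta$ converges to a constant in $L^1$.

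By orthogonality, $K^{-1}E\|\Delta^{1/2}(\hat X_\theta-\hat X_0)\|^2=Ee_0-Ee_\theta$. Since $e_\theta\le4b$, it follows that
\begin{equation*}
E|e_\theta-e_0|\le4\bigl(b\,(Ee_0-Ee_h)\bigr)^{1/2},\qquad0\le\theta\le h .
\end{equation*}
Now $Ee_\theta$ is twice a partial derivative of $F_P$ at a point at distance $\theta$ from $(\tau,r')$. By concavity and the differentiability of $F$, the quantity $\limsup(Ee_0-Ee_h)$ tends to zero with $h$. Hence $E|e_0-Ee_0|\to0$. The same concentration then holds for $\av{\Delta C}=E[e_0|Y,z]$.

\emph{Step 2: an identity on the sphere.}
Write $\partial_a=\partial/\partial z_a$ and $[A,B]=AB-BA$. For a polynomial $\psi$ and all matrices $A,B$, we claim that
\begin{equation}
\label{eq:contract}
\frac1d\sum_a\bigl\langle[G_a,G]\,A\,(\partial_a\psi(G))\,B\bigr\rangle
=\av{A\psi(G)}\av{B}-\av{A}\av{\psi(G)B}+O(\eta)\|A\|_2\|B\|_2 ,
\end{equation}
where the constant depends only on bounds for the degree and coefficients of $\psi$. Indeed, $\partial_aG^p=\sum_{k+l=p-1}G^kG_aG^l$. By (i) and (ii), the term $(k,l)$ contributes
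\begin{equation*}
\av{AG^{k+1}}\av{G^lB}-\av{AG^k}\av{G^{l+1}B}
\end{equation*}
up to the stated error, and the sum telescopes.

Let $f$ be a polynomial, and abbreviate $f(G)$ to $f$. Near the unit sphere, define the smooth vector field
\begin{equation*}
V_a(z)=\bigl\langle[G_a,G]\,f\,M\bigr\rangle,\qquad a=1,\dots,d,
\end{equation*}
where $M$ is evaluated at $S=S(z)$. Since $[G,G]=0$, we have $\sum_az_aV_a=0$. Thus $V$ is tangent to every centered sphere, and the divergence theorem on thin shells gives $E_z\operatorname{div}V=0$. Also $\partial_a[G_a,G]=[G_a,G_a]=0$, so by \eqref{eq:deriv}
\begin{equation*}
\operatorname{div}V=\sum_a\bigl\langle[G_a,G](\partial_af)M\bigr\rangle-E\Bigl[\sum_a\bigl\langle[G_a,G]\,fC\,(\partial_aS)\,C\bigr\rangle\Bigm|z\Bigr].
\end{equation*}
Apply \eqref{eq:contract} with $(A,B)=(I,M)$ and, for each value of $Y$, with $(A,B)=(fC,C)$. By \eqref{eq:C2},
\begin{equation}
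\label{eq:ward}
E\bigl[\av f\av C-\av{fC}-\av{fSC}\av C+\av{fC}\av{SC}\bigr]=O(\sqrt\eta).
\end{equation}

\emph{Step 3: the limit.}
The map $f\mapsto E\av{f(G)C}$ is a positive measure on $[-3,3]$ of mass at most $b$. Let $\nu$ be a subsequential limit. Put $y=\tau\varphi+r$, $m=\nu(1)$ and $v=\nu(y)$. Then $v\le1$, because $M\preceq S^{-1}$. By Step~1 and (i), equation \eqref{eq:ward} becomes
\begin{equation*}
m\,\mu_{\rm sc}(f)=\nu\bigl((1-v+my)f\bigr)
\end{equation*}
for all polynomials $f$. If $m=0$, then $\nu=0$ and we take $w=0$. Otherwise $\nu$ has density $1/(1/w+y)$ with respect to $\mu_{\rm sc}$, where $1/w=(1-v)/m\ge0$. In both cases $\nabla F=\frac12(\nu(\varphi),\nu(1))=\nabla\gamma_w$.
\end{proof}

\begin{lemma}
\label{lem:HJ}
The limit $F$ in Lemma~\ref{lem:gradient} satisfies $F(1,0)=\cH_\rho[F(0,\cdot)]$.
\end{lemma}

\begin{proof}
At an interior point $(\tau,r)$, let $q_w\in[0,1]$ be the mean of $s$ under $\rho$ reweighted by $(1+w(\tau s+r))^{-2}$, with $q_\infty$ defined as the limit. Raising $w$ multiplies the weight by a decreasing function of $s$, so $q_w$ is nonincreasing in $w$. The derivative of $(1,-q)\cdot\nabla\gamma_{w'}$ with respect to $w'$ has the sign of $q_{w'}-q$. Therefore
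\begin{equation}
\label{eq:cross}
(1,-q_w)\cdot\nabla\gamma_{w'}\le(1,-q_w)\cdot\nabla\gamma_w\qquad\text{for all }w,w'\in[0,\infty].
\end{equation}
The supergradients of $F$ at $(\tau,r)$ are the convex combinations of limits of gradients at nearby points \cite[Thm.~25.6]{Rockafellar}. By Lemma~\ref{lem:gradient}, each such limit has the form $\nabla\gamma_{w'}(\tau,r)$.

\emph{Upper bound.}
Fix $0<w\le b$ and a small $a>0$. Solve $dr/d\tau=-q_w(\tau,r)$ backwards on $[0,1]$ from $r(1)=a$. Direct differentiation shows that $\partial_r\gamma_w$ is constant along this curve. By \eqref{eq:cross}, $F-\gamma_w$ is nonincreasing along it. Letting $a\to0$ gives
\begin{equation}
\label{eq:upper}
F(1,0)\le F(0,t)+\gamma_w(1,0)-\gamma_w(0,t)\le F(0,t)+\Psi_\rho(t)
\end{equation}
at the point $t=t_w$ defined by $(1+wt_w)^{-1}=\int(1+ws)^{-1}\rho(ds)$.

This point depends continuously on $w$ and tends to $\bar s=\int s\,d\rho$ as $w\to0$. Thus \eqref{eq:upper} covers $t_b\le t<\bar s$. The limit $w\to0$ gives $F(1,0)\le F(0,\bar s)$, which covers $t\ge\bar s$ by monotonicity. Finally, the MMSE in white noise is at most $b/(1+bt)$, so $F(0,t)-\gamma_b(0,t)$ is nonincreasing. Hence \eqref{eq:upper} with $w=b$ extends to all $t<t_b$.

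\emph{Lower bound.}
Start at $(1,a)$ and take $1/h$ steps as follows. At the current point $p$, choose a supergradient of $F$ of the form $\nabla\gamma_w(p)$, and move to $p'=p-h(1,-q_w)$. By concavity, \eqref{eq:cross} and Taylor's formula, every finite $w'$ satisfies
\begin{equation*}
F(p)-F(p')\ge h\,(1,-q_w)\cdot\nabla\gamma_w(p)\ge\gamma_{w'}(p)-\gamma_{w'}(p')-(w'h)^2 .
\end{equation*}
The path ends at a point $(0,t)$, with $a\le t\le1+a$, that does not depend on $w'$. Sum over the steps, and let $h,a\to0$ along a sequence on which $t$ converges to some $t^*\in[0,1]$. Then $F(1,0)-F(0,t^*)\ge\gamma_{w'}(1,0)-\gamma_{w'}(0,t^*)$ for all $w'$. The supremum of the right side is $\Psi_\rho(t^*)$.
\end{proof}

We now complete the proof of Theorem~\ref{thm:info}. By the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:HJ}, $F_P(1,0)-\cH_\rho[I_P]$ tends to zero uniformly as $\eta+\pi(P)\to0$. For an arbitrary $b$-bounded $P$, take $A$ from Lemma~\ref{lem:split}. Lemma~\ref{lem:basic}(b) and \eqref{eq:grid} give
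\begin{align*}
F_P(1,0)&=E\,F_{P^A}(1,0)+o(1)=E\,\cH_\rho[I_{P^A}]+o(1)\\
&=E\,\cH_\rho[i_{P^A}(X,\cdot)]+o(1)=E\,\cH_\rho[i_P(X,\cdot)]+o(1).
\end{align*}
By \eqref{eq:sphere}, (iii) and the Lipschitz dependence on $z$,
\begin{equation}
\label{eq:poly}
\frac1N\sum_n\bigl|I_P(\varphi(G(z_n)))-E\,\cH_\rho[i_P(X,\cdot)]\bigr|=o(1).
\end{equation}

Next we pass from polynomials to general spectra. Let $q_T$ and $q_{\rm sc}$ be the quantile functions of the spectrum of $T$ and of $\mu_{\rm sc}$. The nondecreasing maps $[0,1]\to[0,1]$ form a compact subset of $L^1$. Given $\alpha>0$, there is therefore a finite list of polynomials as above such that each $T$ satisfies $\int_0^1|q_T-\varphi\circ q_{\rm sc}|\le\alpha$ for one of them. By (i) and the ordering of the eigenvectors,
\begin{equation*}
\bigl\langle|U_nTU_n^\T-\varphi(G(z_n))|\bigr\rangle\le\alpha+o(1).
\end{equation*}
Taking $\alpha$ small, \eqref{eq:poly} and Lemma~\ref{lem:basic}(a),(c) prove \eqref{eq:info} for $b$-bounded priors.

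Finally, suppose only that $E\|X\|^2\le bK$. Let $A$ indicate the event $\|X\|^2>b'K$, which has probability $p\le b/b'$. Apply the bounded case, with $b'$, to the law of $X$ off this event. By Lemma~\ref{lem:basic}(b) and \eqref{eq:grid}, conditioning changes the contribution of this part to both terms of \eqref{eq:info} by $o(1)$. The event itself contributes at most $\frac p2\log(1+b/p)+o(1)$ to either term. This follows from Lemma~\ref{lem:basic}(b), the Gaussian capacity bound, and $0\le\cH_T[u]\le u(1)$ for $u\ge0$. Choose $b'$ large and then $\eta$ small. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

After shifting and rescaling $X$, and adjusting $b$ and $\delta$, we may assume that $\mu_0=0$ and $b^{-1}I\preceq T_j\preceq\frac12I$. Every MMSE matrix is then at most $bI$. The variational formula for the KL divergence, applied to $\|x\|^2/(4b)$, gives
\begin{equation}
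\label{eq:moment}
E\|X\|^2\le4b\,\bigl(\KL(P\|P_0)+K\bigr).
\end{equation}
Since $r_J\le g_{0J}\le\frac1{2K}\log\det(Q_0Q_J^{-1})$, every design satisfies
\begin{equation}
\label{eq:coercive}
\cost\ge K^{-1}\KL(\cN(0,Q_0)\|P_0)\ge0 .
\end{equation}
The \emph{trivial design}, with all $Q_j=\Sigma_0$, has cost zero. So $B$ is a convex nonincreasing map from $[0,\infty)$ to $[0,b]$, and it is $2b^2$-Lipschitz on $[1/(2b),\infty)$.

For $P=\cN(0,Q)$, the variable $i_P(X,t)$ equals $\frac t{2K}X^\T(I+tQ)^{-1}X$ plus a constant. Its mean is $\Gamma_Q(t)$ and its variance is at most $1/(2K)$. Theorem~\ref{thm:info} and \eqref{eq:grid} therefore give, uniformly for bounded $\av Q$,
\begin{equation}
\label{eq:gauss}
\frac1N\sum_n\bigl|\Gamma_Q(U_{j,n}TU_{j,n}^\T)-\cH_T[\Gamma_Q]\bigr|=o(1).
\end{equation}

\emph{Converse.}
First let $P$ be $b'$-bounded, with finite divergence from $P_0$, and suppose that $\pi(P)=o(1)$ for $\varphi=0$. Let $M(t)$ be its MMSE matrix at precision $tI$. This matrix is positive definite, since $P$ has a density. Put
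\begin{equation*}
Q(t)=\bigl(M(t)^{-1}-tI\bigr)^{-1},\qquad R(t)=I_P(t)-\Gamma_{Q(t)}(t).
\end{equation*}
By \eqref{eq:deriv}, $M'\preceq-M^2$, so $M^{-1}-tI$ is nondecreasing. This is the single-crossing property \cite{Bustin2013b,Reeves2018}. Hence $Q(t)$ is positive definite and nonincreasing, with $Q(0)=\Cov(X)$. Moreover, $I_P(t')-\Gamma_{Q(t)}(t')$ is nondecreasing for $t'\le t$ and nonincreasing for $t'\ge t$. Thus
\begin{equation}
\label{eq:envelope}
I_P(t')\le R(t)+\Gamma_{Q(t)}(t'),\qquad\text{with equality at }t'=t .
\end{equation}
The differential entropy satisfies $\mathsf h(X)\le KI_P(t')+\frac K2\log(2\pi e/t')$. Letting $t'\to\infty$ in \eqref{eq:envelope} gives
\begin{equation}
\label{eq:entropy}
\mathsf h(X)\le KR(t)+\tfrac12\log\det(2\pi eQ(t)).
\end{equation}

Exchanging two infima in \eqref{eq:envelope} yields $\cH_T[I_P]=\inf_{0\le t\le1}\{R(t)+\cH_T[\Gamma_{Q(t)}]\}$. By Theorem~\ref{thm:info}, \eqref{eq:grid} and \eqref{eq:gauss}, for $0\le h\le\frac12$,
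\begin{equation}
\label{eq:layers}
\frac1N\sum_nI_P(S_{j,n}+hI)=\min_{0\le t\le1}\Bigl\{R(t)+\frac1N\sum_n\Gamma_{Q(t)}(S_{j,n}+hI)\Bigr\}+o(1).
\end{equation}
Fix a small $h>0$ and let $t_j$ attain this minimum. Order the types so that $0=t_0\le t_1\le\dots\le t_J$, and consider the design $Q_j=Q(t_j)$. For any $Q\succ0$ and $S\succeq b^{-1}I$,
\begin{equation}
\label{eq:increment}
\tfrac h2\bigl(\av{(Q^{-1}+S)^{-1}}-hb^2\bigr)\le\Gamma_Q(S+hI)-\Gamma_Q(S)\le\tfrac{hb}2 .
\end{equation}

To bound the risk, note that concavity gives $\frac h2\mmse_{j,n}(P)\ge I_P(S_{j,n}+hI)-I_P(S_{j,n})$. Use \eqref{eq:layers} at $h$ and at $0$, inserting $t=t_j$ in the latter minimum. By \eqref{eq:increment}, the weighted MMSE of $P$ is at least $\risk-hb^2-o(1)$.

To bound the cost, compare $t_j$ with $t_k$ in \eqref{eq:layers}. By \eqref{eq:increment}, $R(t_j)\le R(t_k)+g_{kj}+hb/2$ for $k<j$. Since $R(0)=0$, induction gives $R(t_J)\le r_J+Jhb/2$. Now use \eqref{eq:entropy} at $t_J$ and $E[X^\T\Sigma_0^{-1}X]\ge\tr(\Sigma_0^{-1}Q_0)$ to obtain
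\begin{equation*}
K^{-1}\KL(P\|P_0)\ge\cost-Jhb/2 .
\end{equation*}

Now let $P$ be any prior in the ball. Separate the event $\|X\|^2>b'K$, which has probability $O(1/b')$ by \eqref{eq:moment}. Split the rest by Lemma~\ref{lem:split} with $\varphi=0$, and let $A$ label the pieces. Then
\begin{equation*}
E\,\KL(P^A\|P_0)=\KL(P\|P_0)+H(A)\le K(\varepsilon+o(1)),
\end{equation*}
and revealing $A$ cannot increase any MMSE. The preceding argument applies to all pieces outside a set of probability $O(1/b')+o(1)$. Assign the trivial design to the exceptions. The resulting random design has mean cost at most $\varepsilon+O(h)+o(1)$. Its mean risk exceeds the weighted MMSE of $P$ by at most $O(h+1/b')+o(1)$. Since $B$ is Lipschitz, choosing $h$ and $1/b'$ small, and then $\eta$ small, proves $L(\varepsilon)\ge B(\varepsilon)-\delta$.

If $\Sigma_0$ is a multiple of $I$, repeat the argument with $\av{M(t)}I$ in place of $M(t)$. Since $\av M'\le-\av M^2$, every step remains valid, and all $Q_j$ are multiples of $I$.

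\emph{Achievability.}
Fix a small $\alpha>0$. Choose a random design with mean cost at most $\varepsilon-(J+1)\alpha$ and mean risk at most $B(\varepsilon)+O(\alpha)$. Optimizing its probabilities is a linear program with two constraints, so two values suffice. Replace a value of probability below $\alpha$ by the trivial design, which adds at most $\alpha b$ to the mean risk. Both costs are then at most $b/\alpha$. By \eqref{eq:moment} and \eqref{eq:coercive}, the top matrices $Q_0$ and $Q_0'$ of the two designs have bounded normalized trace.

Choose a unit vector $u$ with $u^\T(Q_0+Q_0')u\le\av{Q_0+Q_0'}$. We build one prior for each design, centered at $x_0=0$ for the first and at $x_0=K^{1/4}u$ for the second.

For a given design, put $R_j=\min_{l\ge j}r_l$, so that $0=R_0\le\dots\le R_J=r_J$. We claim that
\begin{equation}
\label{eq:feasible}
R_j-R_k\le g_{kj}\qquad(k<j).
\end{equation}
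Write $R_k=r_l$ with $l\ge k$. If $l\ge j$, then $R_j=R_k$. Otherwise $R_j\le r_j\le r_l+g_{lj}\le R_k+g_{kj}$, since $Q_l\preceq Q_k$.

Take a tree of depth $J$ in which each node at depth $l-1$ has $\lceil e^{K(R_l-R_{l-1}-\alpha)}\rceil$ children. Attach an independent $\cN(0,Q_{l-1}-Q_l)$ vector to each edge entering depth $l$. Pick a leaf uniformly, and let $x_j$ be $x_0$ plus the sum of the first $j$ vectors on its path. Let $X$ be $x_J$ plus an independent $\cN(0,Q_J)$ vector. On average over the tree, $X-x_j\sim\cN(0,Q_j)$ is independent of $x_j$. In particular, every sensor can tell the two designs apart from $u^\T Y_{j,n}$ with error probability $o(1)$, by Chebyshev's inequality.

Sensor $(j,n)$ then looks for a node at depth $j$ whose partial sums $x_0',\dots,x_j'$ satisfy
\begin{equation*}
\log\frac{p_j(Y_{j,n}-x_j')}{p_k(Y_{j,n}-x_k')}\ge K(g_{kj}-\alpha/2)\qquad\text{for all }k<j,
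\end{equation*}
where $p_k$ is the density of $\cN(0,Q_k+S_{j,n}^{-1})$. For the true node, the left side has mean $K[\Gamma_{Q_k}(S_{j,n})-\Gamma_{Q_j}(S_{j,n})]$. It is a constant plus half the difference of two $\chi^2_K$ variables, so its variance is at most $2K$. By \eqref{eq:gauss}, the true node passes with probability $1-o(1)$ on average over $n$.

Consider a wrong node that shares exactly $k$ edges with the true path. Its $k$th likelihood ratio has mean one, so it passes with probability at most $e^{-K(g_{kj}-\alpha/2)}$. Such nodes exist only if $R_{k+1}-R_k>\alpha$, and then there are at most $2^Je^{K(R_j-R_k-\alpha)}$ of them. By \eqref{eq:feasible}, the decoding error, averaged over the tree and over $n$, is $o(1)$.

Given the true node, the linear estimator of $X-x_j$ has, on average over the tree, a Gaussian error with covariance $(Q_j^{-1}+S_{j,n})^{-1}$. Its normalized squared error has variance at most $2b^2/K$. Hence, with probability $1-o(1)$, the tree has average decoding errors $o(1)$, including that of the test between the designs, and weighted linear error at most $\risk+o(1)$. The nonnegative variable $E[X^\T\Sigma_0^{-1}X\,|\,\text{tree}]$ has mean $\tr(\Sigma_0^{-1}Q_0)+O(\sqrt K)$. So one of these trees also satisfies $E[X^\T\Sigma_0^{-1}X]\le\tr(\Sigma_0^{-1}Q_0)+o(K)$. Fix it. Some sensor of type $J$ decodes the leaf, so Fano's inequality gives
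\begin{equation*}
\mathsf h(X)=I(\text{leaf};X)+\tfrac12\log\det(2\pi eQ_J)\ge K\bigl(r_J-J\alpha-o(1)\bigr)+\tfrac12\log\det(2\pi eQ_J).
\end{equation*}
The divergence of this prior from $P_0$ is therefore at most $K(\cost+J\alpha+o(1))$. By convexity of the divergence, the mixture of the two priors lies in the ball for small $\eta$.

It remains to account for decoding errors in the MMSE. At a given sensor, write $Y=X+\zeta$, and let the label $A$, consisting of the design and the node, be decodable with error probability $p_e$. Let $A'$ be a conditionally independent copy of $A$ given $Y$, and put $\xi(a)=E[\zeta|Y,A=a]$. Withholding $A$ raises the normalized MMSE by
\begin{equation*}
\frac1{2K}E\|\xi(A)-\xi(A')\|^2\le\frac2K\Pr(A\ne A')^{1/2}\bigl(E\|\zeta\|^4\bigr)^{1/2}\le5b\sqrt{p_e},
\end{equation*}
since $\Pr(A\ne A')\le2p_e$ and $E\|\zeta\|^4\le3b^2K^2$. Averaging over the sensors gives $L(\varepsilon)\le B(\varepsilon)+O(\alpha)+o(1)$. Restricting the designs can only increase $B$, so this also covers the last statement of the theorem. \hfill$\square$

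\section{An Application to Distributed Estimation}
\label{sec:application}

Suppose that identical sensors with noise covariance $\Sigma_N$ are deployed in an isotropic family of orientations, and that $\Sigma_0=\sigma^2I$. Let $p_*>0$ solve
\begin{equation*}
\av{(p_*I+\Sigma_N)^{-1}}=1/\sigma^2,
\end{equation*}
and put $p_*=0$ if there is no positive solution. In either case $p_*<\sigma^2$. For $0<w\le\sigma^2$ and $p=\max\{w,p_*\}$, define
\begin{align*}
m(w)&=\av{w\Sigma_N(wI+\Sigma_N)^{-1}},\\
c(w)&=\frac12\Bigl(\frac p{\sigma^2}-1-\log\frac w{\sigma^2}-\frac1K\log\frac{\det(pI+\Sigma_N)}{\det(wI+\Sigma_N)}\Bigr).
\end{align*}

\begin{corollary}
\label{cor:one}
Under the assumptions of Theorem~\ref{thm:main} with $J=1$ and $\Sigma_0=\sigma^2I$, we have $|L(\varepsilon)-m(w)|\le\delta$, where $w\in(0,\sigma^2)$ is the unique solution of $c(w)=\varepsilon$.
\end{corollary}

\begin{proof}
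The design $(Q_0,Q_1)=(pI,wI)$ has risk $m(w)$. Its cost is strictly convex in $p\ge w$ and smallest at $p=\max\{w,p_*\}$, where it equals $c(w)$. Designs with $w>\sigma^2$ are worse than the trivial one. Put $W=\Sigma_N(wI+\Sigma_N)^{-1}$. Then $m'=\av{W^2}$, and
\begin{equation*}
-2c'=\av W/w\quad(w\le p_*),\qquad -2c'=1/w-1/\sigma^2\quad(w\ge p_*).
\end{equation*}
These expressions agree at $p_*$, and $c$ decreases from $\infty$ to $0$. Randomization does not help if $c$ is a convex function of $m$, that is, if $-c'/m'$ decreases in $w$.

We have $w\,dW/dw=-W(I-W)$. For $w<p_*$, the derivative of $\log(-c'/m')$ with respect to $\log w$ is
\begin{equation*}
\av{W^2}/\av W-2\av{W^3}/\av{W^2},
\end{equation*}
which is negative by the Cauchy--Schwarz inequality. For $w>p_*$ and $x=w/\sigma^2$, it is
\begin{equation*}
-\frac1{1-x}+2\,\frac{\av{W^2(I-W)}}{\av{W^2}}\le-\frac1{1-x}+2\av{I-W}\le-\frac1{1-x}+2x<0,
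\end{equation*}
by Chebyshev's sum inequality and the definition of $p_*$.
\end{proof}

The corollary has two regimes. If $w\ge p_*$, the Gaussian prior $\cN(\mu_0,wI)$ is optimal to within $\delta$. This holds for every radius covered by the corollary when the average signal-to-noise ratio $\sigma^2\av{\Sigma_N^{-1}}$ is at most one. If $w<p_*$, it is better to hold the signal power at $p_*$ and to place part of it in a codeword that the sensors can decode. The risk $m(w)$ is then strictly below that of every white Gaussian prior in the ball.

The second regime occurs even for white noise, where all orientations coincide. There, the white Gaussian prior of least variance in the ball solves the matrix equations of \cite{Fauss2018,Fauss2019}. For example, take $\sigma^2=1$, $\Sigma_N=0.1\,I$ and $\varepsilon=c(0.01)\approx1.149$. That Gaussian prior has MMSE about $0.028$ per coordinate, whereas $L(\varepsilon)\to1/110\approx0.009$ as $K\to\infty$. So the lower bounds stated in those papers do not hold in general. Their upper bounds and minimax estimators are not affected.

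\section{Concluding Remarks}
\label{sec:conclusion}

For high-dimensional isotropic networks with bounded spectra, the least weighted sum of MMSEs over a KL ball has been reduced to an optimization over nested covariance matrices. The reason is that no prior of bounded power can adapt to more than a small fraction of the orientations in an isotropic family, even when the size of the family does not grow with the dimension.

Two questions are left open. The proof uses compactness and gives no explicit dependence of $N$ on the accuracy. Also, the orientations in Proposition~\ref{prop:exist} are correlated, since they are samples of one smooth field. We do not know whether a dimension-free number of independent Haar orientations satisfies \eqref{eq:info}.

\end{document}
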